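\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nmax}{N_{\max}}

\begin{document}
\title{Limits of Parameter-Free Tuning of Slotted ALOHA under Multiple-Packet Reception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
An unknown number $N$ of saturated users run slotted ALOHA on a channel that decodes up to $M$ simultaneous packets, under a deadline of $D$ slots, with $M$ and $D$ fixed. We study parameter-free tuning rules: the common transmission probability is constant over update intervals of $L$ slots, and depends only on the publicly observed slot outcomes in the last $m$ intervals. Performance is the average relative gap to the maximum successful delivery probability. Suppose that $N_0\le N\le 2N_0$ and that $L$ is large but at most $N_0^2$. We prove that the smallest worst-case gap is $\Theta(L^{-1/3})$ for $m=1$, and is $L^{-m^2/(m^2+m+1)}$ up to a logarithmic factor for every fixed $m$. The ratio estimator of Zhang, Lo, Shu and Li, applied to the same observations, has a gap bounded away from zero when $L\to\infty$ and $L=o(N_0^2)$. Our rules do better by storing the digits of $\ln N$ in small offsets of the channel load. If only $N\le\Nmax$ is known and the probability may change in every slot, the smallest gap with a large window of $W\le\Nmax$ slots is $\Theta(\min\{1,(\ln W+\ln\ln\Nmax)/W\})$.
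\end{abstract}}
\maketitle

\section{Introduction}
\subsection{Motivation}
Zhang, Lo, Shu and Li~\cite{ZLSL} found the transmission probability that maximizes the successful delivery probability (SDP) of slotted ALOHA under a deadline and multiple-packet reception (MPR). This probability depends on the number of users $N$, so they also proposed a tuning algorithm. Its distinguishing feature is that it estimates $N$ from channel statistics alone, without using the transmission probability that produced them. They report that an earlier method~\cite{Bae}, which does use that probability, can fail when users join at different times.

Their estimator detects the small difference between a binomial and a Poisson law, and needs update intervals of order $N^2$ slots to do so. This cost may look unavoidable. In a shorter interval the channel reveals essentially only the load $N\tau$, and a user who does not know $\tau$ cannot infer $N$ from it.

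However, the users choose the load, so they can let it depend slightly on what they have learned about $N$. The channel then acts as their memory, at some cost in SDP. We determine this cost.

\subsection{Contribution}
Throughout, $M$ and $D$ are fixed and all users see the same slot outcomes. An $(L,m)$-rule sets the probability for each interval of $L$ slots from the outcomes in the preceding $m$ intervals. Its gap is its long-run average relative loss of SDP. Put
\[
\gamma_m:=\frac{m^2}{m^2+m+1}=\frac13,\ \frac47,\ \frac9{13},\ \ldots
\]
\begin{itemize}
\item Let $m$ be fixed, let $N$ be known to lie in $[N_0,2N_0]$, and let $L\le N_0^2$ be large. Every $(L,m)$-rule has worst-case gap $\Omega(L^{-\gamma_m})$ (Theorem~\ref{thm:low}). An explicit rule attains $O((\ln L/L)^{\gamma_m})$, and each change of $N$ costs it at most two additional intervals (Theorem~\ref{thm:up}). For $m=1$ the optimal gap is $\Theta(L^{-1/3})$ (Theorem~\ref{thm:one}).
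\item Let only $N\le\Nmax$ be known, as in~\cite{ZLSL}, and let $W\le\Nmax$ be large. Over all $L,m$ with $mL=W$, the optimal gap is
\[
\Theta\big(\min\{1,(\ln W+\ln\ln\Nmax)/W\}\big)
\]
(Theorems~\ref{thm:lowW} and~\ref{thm:upW}). The lower bound holds even if the active users know $N$, provided that they share one probability and that a newcomer must tune itself after listening for $W$ slots.
\item The estimator of~\cite{ZLSL}, given the same observations and the range $[N_0,2N_0]$, has a gap bounded away from zero when $L\to\infty$ and $L=o(N_0^2)$ (Proposition~\ref{prop:ratio}).
\end{itemize}
Thus the listening time needed for a small fixed gap can be reduced from order $\Nmax^2$ to order $\ln\ln\Nmax$, and no further. These are results on orders of growth, and our constants are large.

\subsection{Related work}
The closest work is the tuning algorithm in~\cite{ZLSL}. The controllers of Hajek and van Loon~\cite{HL} and Rivest~\cite{Rivest}, and MPR controllers such as~\cite{Bae,GSP}, update a stored probability or estimate, which a newcomer does not have. Park and van der Schaar~\cite{PS} study access protocols that depend on a finite history and not on past probabilities. There $N$ is known, and users exploit their own actions and acknowledgements to approach time division. Estimating a binomial size with an unknown small success probability is a classical hard problem; see~\cite{SH}. Willard~\cite{Willard} proved double-logarithmic bounds on the time to a first success. Our double logarithm concerns steady-state loss instead.

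Decisions based on the last few observations go back to Robbins~\cite{Robbins}; see~\cite{BOS} for a survey of inference with limited memory. Signaling through control actions originates in Witsenhausen's counterexample~\cite{Wits}, and communication through a plant is used by Sahai and Mitter~\cite{SM}. We borrow that idea, along with the digit-by-digit view of such signaling in~\cite{ParkSahai}. The proof of Theorem~\ref{thm:lowW} uses the divergence-per-cost argument of Verd\'u~\cite{Verdu}. We know of no earlier result that gives the exponents $\gamma_m$.

Section 2 defines the model. Section 3 proves the lower bounds and Section 4 constructs the rules. Section 5 treats the estimator of~\cite{ZLSL}, and Section 6 concludes.

\section{System model}
The first two assumptions follow~\cite{ZLSL}. The last two formalize tuning without parameter input.
\begin{enumerate}
\item There are $N>M\ge1$ saturated users. In each slot they transmit independently with a common probability $\tau$. A transmission succeeds if at most $M-1$ others share its slot.
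\item A packet is sent at most once, within $D$ slots of reaching the head of its queue. Its SDP is
\[
P_N(\tau)=\big(1-(1-\tau)^D\big)\,\Prob\big(\mathrm{Bin}(N-1,\tau)<M\big).
\]
\item After each slot, everyone observes $Y$, the minimum of $M+1$ and the number of transmissions.
\item Time is divided into common intervals of $L$ slots. The \emph{record} $Z_n$ lists the $L$ outcomes in interval $n$. An \emph{$(L,m)$-rule} is an arbitrary function $f$, and throughout interval $n$ all users apply
\[
\tau_n=f(Z_{n-m},\ldots,Z_{n-1}).
\]
\end{enumerate}
A newcomer who has listened for $m$ intervals therefore agrees exactly with all other users. Our constructions use only whether a slot is idle or busy, which a transmitting user also knows.

Let $\tau_N^{opt}$ maximize $P_N$; it is unique by~\cite{ZLSL}. Define the \emph{gap}
\[
g_N(\tau):=1-P_N(\tau)/P_N(\tau_N^{opt})\in[0,1].
\]
For $D=1$ this is the relative loss of throughput. The gap of a rule is
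\[
\Delta_N(f):=\max\ \lim_{T\to\infty}\frac1T\sum_{n=1}^T\E\,g_N(\tau_n),
\]
where the maximum is over the $m$ initial records. The last $m$ records form a finite Markov chain. Hence the limit exists, and equals the expected gap under a stationary law of that chain.

The \emph{load} is $\lambda:=-N\ln(1-\tau)\in[0,\infty]$, so a slot is idle with probability $e^{-\lambda}$. We write $\langle x\rangle:=\lfloor x+1/2\rfloor$ and $Z_1^j:=(Z_1,\ldots,Z_j)$. Positive constants $c,C$, implied constants, and the meaning of ``large'' depend only on $M$ and $D$, and also on $m$ in results that fix $m$.

\section{Lower Bounds on the Gap}
Entropies are in nats. Besides Fano's inequality, we use three standard facts~\cite{CT}.
\begin{itemize}
\item[(F1)] $H(X)\le\frac12\ln(1+\E X^2)+O(1)$ for integer-valued $X$.
\item[(F2)] $H(Z_1^j)/j$ is nonincreasing for a stationary process.
\item[(F3)] $I(U;Z)\le\E\,\KL(P_{Z|U}\|R)$ for every law $R$.
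\end{itemize}
We first show that the gap is quadratic in the load error.

\begin{lemma}\label{lem:gap}
There is $\lambda^*>0$ such that, with $\phi(\lambda):=\min\{1,(\lambda-\lambda^*)^2\}$, for all $N>M$ and all $\tau$,
\[
c\big(\phi(\lambda)+N^{-2}\big)\le g_N(\tau)+N^{-2}\le C\big(\phi(\lambda)+N^{-2}\big).
\]
The load $\lambda_N$ at $\tau_N^{opt}$ satisfies $c\le\lambda_N\le C$ and $|\lambda_N-\lambda^*|\le C/N$.
\end{lemma}
\begin{proof}
Since $P_N(0)=P_N(1)=0$, the claims are trivial for bounded $N$. With $h=1/N$, the quantity $NP_N(\tau)$ equals
\[
\Psi:=\frac{1-e^{-Dh\lambda}}{h\,e^{(1-h)\lambda}}\sum_{i<M}\frac1{i!}\Big(\frac{e^{h\lambda}-1}{h}\Big)^i\prod_{j=1}^i(1-jh).
\]
This extends smoothly to $h=0$, where it is $\psi(\lambda)=D\lambda e^{-\lambda}\sum_{i<M}\lambda^i/i!$. We have
\[
(\ln\psi)'=\frac1\lambda-\frac{\lambda^{M-1}/(M-1)!}{\sum_{i<M}\lambda^i/i!},
\]
and the last fraction is nondecreasing. So $(\ln\psi)''\le-\lambda^{-2}$. As $\psi$ vanishes at $0$ and $\infty$, it has a unique maximizer $\lambda^*$.

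Markov's inequality for $2^{-\mathrm{Bin}(N-1,\tau)}$ gives $\Psi\le 2^MDN\tau e^{-N\tau/4}$. Also $\min\{\lambda,N\}/2\le N\tau\le\lambda$. Hence there is a compact interval $J\subset(0,\infty)$, with $\lambda^*$ in its interior, such that $\Psi\le\psi(\lambda^*)/2$ outside $J$ for large $N$.

On $J$, the function $\ln\Psi-\ln\psi$ and its first two derivatives in $\lambda$ are $O(1/N)$. So for large $N$, $\ln\Psi$ is uniformly strongly concave on $J$, and $\lambda_N=\lambda^*+O(1/N)$. Consequently $g_N=\Theta((\lambda-\lambda_N)^2)$ on $J$ and $g_N\ge1/3$ outside $J$. The lemma follows.
\end{proof}

Let $Q_{N,\tau}$ be the law of $Y$, and let $\Pi_\mu$ be the law of $\min\{\mathrm{Poisson}(\mu),M+1\}$.

\begin{lemma}\label{lem:KL}
For $\mu\in[\lambda^*/4,4\lambda^*]$,
\[
\KL(Q_{N,\tau}\|\Pi_\mu)\le C\big(\min\{1,(\lambda-\mu)^2\}+N^{-2}\big).
\]
\end{lemma}
\begin{proof}
All $M+2$ atoms of $\Pi_\mu$ are bounded below. So the divergence, which is at most the $\chi^2$-divergence, is at most $C$ times the squared total variation distance. The number of transmissions is distributed as $\sum_{j\le N}\min\{1,X_j\}$, with independent $X_j\sim\mathrm{Poisson}(\lambda/N)$. The distance is therefore at most $\min\{1,\lambda^2/(2N)+|\lambda-\mu|\}$.
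\end{proof}

For $N$ uniform on $\{N_0,\ldots,2N_0\}$ and $N_0^{-2}\le\eps\le1$, define
\[
r_\eps:=\lceil N_0\sqrt\eps\,\rceil,\quad A_\eps:=\lfloor N/r_\eps\rfloor,\quad k_\eps:=\tfrac12\ln(1/\eps).
\]
The variable $A_\eps$ takes at most $3/\sqrt\eps$ values, each with probability at most $2\sqrt\eps$. Thus $H(A_\eps)=k_\eps+O(1)$. The next lemma says that good tuning reveals $A_\eps$.

\begin{lemma}\label{lem:reveal}
If $\tau$ is a function of a random variable $V$ and $\E g_N(\tau)\le\eps$, then $I(A_\eps;V)\ge k_\eps-O(1)$.
\end{lemma}
\begin{proof}
Let $\hat N$ be $\lambda^*/(-\ln(1-\tau))=N\lambda^*/\lambda$, clipped to $[N_0,2N_0]$. Treating $\lambda\in[\lambda^*/2,2\lambda^*]$ and its complement separately gives $(N-\hat N)^2\le CN_0^2\phi(\lambda)$. By Lemma~\ref{lem:gap}, $\E\phi(\lambda)\le C\eps$. Hence $A_\eps-\lfloor\hat N/r_\eps\rfloor$ has bounded second moment, and (F1) gives $H(A_\eps|V)=O(1)$.
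\end{proof}

We can now prove the main lower bound. Any $m$ consecutive records must reveal the leading digits of $N$. One more record then reveals $N$ to the full measurement accuracy, whether the rule needs this or not. All of this information must fit into a narrow range of loads.

\begin{theorem}\label{thm:low}
Fix $m$. For large $L$ and $N_0^2\ge L$, every $(L,m)$-rule $f$ satisfies
\[
\max_{N_0\le N\le2N_0}\Delta_N(f)\ge cL^{-\gamma_m}.
\]
\end{theorem}
\begin{proof}
Let $\eps$ be the left side plus $1/L$. We may assume $\eps\le L^{-\gamma_m}$, so that $\eps\ln L=O(1)$. Draw $N$ uniformly. Given $N$, let $(Z_n)_{n\in\mathbb Z}$ be a stationary record process with expected gap at most $\eps$.

Put $k_L:=\frac12\ln L$. Let $E_n$ be the event that the load in interval $n$ lies in $[\lambda^*/2,2\lambda^*]$. By Lemma~\ref{lem:gap}, $\Prob(E_n^c)\le C\eps$.

\emph{Step 1: one record carries little information.} We claim that
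\begin{equation}
I_1:=I(N,\tau_1;Z_1)\le k_L-k_\eps+O(1).\label{eq:one}
\end{equation}
Let $\kappa=\langle\sqrt L(\lambda-\lambda^*)\rangle$ on $E_1$, where $\lambda$ is the load in interval $1$, and let $\kappa$ be a special symbol otherwise. As $\E[\kappa^2;E_1]\le CL\eps$ and $L\eps\ge1$, (F1) gives $H(\kappa)\le k_L-k_\eps+O(1)$. Moreover,
\[
I_1\le H(\kappa)+I(N,\tau_1;Z_1|\kappa).
\]
Given an integer value of $\kappa$, apply (F3) with $R=\Pi_{\lambda^*+\kappa/\sqrt L}^{\otimes L}$. By Lemma~\ref{lem:KL}, the information is $O(1+L/N_0^2)=O(1)$. Given the special symbol, the information is at most $(M+2)\ln(L+1)$, because the counts of the outcomes are a sufficient statistic. This case contributes $O(\eps\ln L)=O(1)$, which proves \eqref{eq:one}.

\emph{Step 2: $m+1$ records locate $N$ precisely.} We claim that
\begin{equation}
I(N;Z_1^{m+1})\ge k_L-O(1).\label{eq:fine}
\end{equation}
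The records $Z_1^m$ determine $s:=-\ln(1-\tau_{m+1})$. Let $\hat\lambda$ be minus the logarithm of the idle fraction in $Z_{m+1}$, clipped to $[\lambda^*/2,2\lambda^*]$. Put $\hat A:=\lfloor\hat\lambda/(s\,r_{1/L})\rfloor$, or $\hat A:=0$ if $s=0$.

Condition on $N$ and $Z_1^m$, and suppose that $E_{m+1}$ holds. Then $\hat\lambda-Ns$ has second moment $O(1/L)$, and $1/s\le CN_0$. Hence $(A_{1/L}-\hat A)\mathbf 1_{E_{m+1}}$ has bounded second moment. Revealing this variable and $\mathbf 1_{E_{m+1}}$ determines $A_{1/L}$ on $E_{m+1}$. So by (F1),
\[
H(A_{1/L}|Z_1^{m+1})\le O(1)+\Prob(E_{m+1}^c)\ln(3\sqrt L)=O(1).
\]
Since $H(A_{1/L})=k_L+O(1)$, \eqref{eq:fine} follows.

\emph{Step 3: comparison of $m$ and $m+1$ records.} Let $A:=A_\eps$ and $H_0:=H(Z_1|N,\tau_1)$, so that $H(Z_1)=H_0+I_1$. Given $N$ and the whole past, each record has entropy $H_0$. As $A$ is a function of $N$, \eqref{eq:fine} gives
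\begin{align*}
H(Z_1^{m+1}|A)&=H(Z_1^{m+1}|N)+I(N;Z_1^{m+1}|A)\\
&\ge(m+1)H_0+k_L-k_\eps-O(1).
\end{align*}
Lemma~\ref{lem:reveal}, with $V=Z_1^m$ and $\tau=\tau_{m+1}$, gives
\[
H(Z_1^m|A)\le m(H_0+I_1)-k_\eps+O(1).
\]
The process is stationary given $A$, so (F2) yields
\[
H(Z_1^{m+1}|A)\le\tfrac{m+1}{m}H(Z_1^m|A).
\]
In these three inequalities $H_0$ cancels. With \eqref{eq:one} we obtain
\[
k_L-k_\eps\le(m+1)(k_L-k_\eps)-\tfrac{m+1}{m}k_\eps+O(1).
\]
That is, $k_\eps\le\gamma_mk_L+O(1)$, or $\eps\ge cL^{-\gamma_m}$. Subtracting $1/L$ finishes the proof.
\end{proof}

The second bound depends only on the total listening time $W$. Put
\[
\Lambda:=\ln W+\ln\ln\Nmax.
\]

\begin{theorem}\label{thm:lowW}
Let $W\le\Nmax$ be large. Suppose that in $W$ consecutive slots the users apply common probabilities $\tau_1,\ldots,\tau_W$, which may depend on $N$ and on the entire past. Let $\tau'$ be a function of the outcomes $Y_1^W$ alone. If
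\[
\frac1W\sum_{t=1}^W\E g_N(\tau_t)\le\Delta\quad\text{and}\quad\E g_N(\tau')\le\Delta
\]
for all $M<N\le\Nmax$, then $\Delta\ge c\min\{1,\Lambda/W\}$. In particular, this bound holds for $\max_{M<N\le\Nmax}\Delta_N(f)$ whenever $f$ is an $(L,m)$-rule with $mL=W$.
\end{theorem}
\begin{proof}
Put $\eps=\Delta+1/W$, and give $N$ any prior on $[\sqrt W,\Nmax]$. Apply (F3) with $R=\Pi_{\lambda^*}^{\otimes W}$. The chain rule and convexity of divergence, followed by Lemmas~\ref{lem:KL} and~\ref{lem:gap}, give
\begin{equation}
I(N;Y_1^W)\le\sum_{t=1}^W\E\,\KL(Q_{N,\tau_t}\|\Pi_{\lambda^*})\le CW\eps.\label{eq:cost}
\end{equation}

First take $N$ uniform on $\{N_0,\ldots,2N_0\}$, with $N_0=\lfloor\Nmax/2\rfloor$. If $\eps\le W^{-1/2}$, then Lemma~\ref{lem:reveal} and \eqref{eq:cost} give $CW\eps\ge\frac14\ln W-O(1)$. So in every case $\eps\ge c\ln W/W$.

Next take $N$ uniform on the powers of two in $[\sqrt{\Nmax},\Nmax]$, of which there are $\Theta(\ln\Nmax)$. Guess the power of two whose load under $\tau'$ is closest to $\lambda^*$ in ratio. A wrong guess implies that the true load under $\tau'$ has $\phi\ge c$, so it has probability at most $C\eps$. If $C\eps\le1/2$, then Fano's inequality and \eqref{eq:cost} give
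\[
CW\eps\ge\tfrac12\ln\ln\Nmax-O(1).
\]
Combining the two priors gives $\eps\ge c\min\{1,\Lambda/W\}$, and we subtract $1/W$. For an $(L,m)$-rule, use $m$ stationary intervals and let $\tau'$ be the next probability.
\end{proof}

\section{Runtime Rules Attaining the Bounds}
\subsection{A fixed number of intervals}
Let $N_0\le N\le2N_0$ and $L\le N_0^2$. Put $\theta:=\ln(N/N_0)\in[0,\ln2]$. Applying the \emph{control} $x$ means using $\tau=1-\exp(-\lambda^*e^x/N_0)$. The load is then $\lambda^*e^u$, where
\[
u=\theta+x.
\]
We use only $x\in[-1,1]$ and $x=-3$, and call an interval with $x=-3$ a \emph{probe}. Thus $u\in[-3,2]$, and Lemma~\ref{lem:gap} gives
\begin{equation}
g_N(\tau)\le C(u^2+1/L).\label{eq:quad}
\end{equation}
The \emph{reading} $y$ of an interval is the solution of $\exp(-\lambda^*e^y)=\text{(idle fraction)}$, clipped to $[-3,2]$. It is a Lipschitz function of the idle fraction, so Hoeffding's inequality gives
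\begin{equation}
\Prob(|y-u|>t\mid\text{past})\le2e^{-cLt^2}.\label{eq:hoef}
\end{equation}
Choose $w=C\sqrt{\ln L/L}$ so that $|y-u|>w/2$ has conditional probability at most $1/L$. Call an interval \emph{accurate} if $|y-u|\le w/2$.

The idea is easiest to see for $m=1$. Suppose that $\theta/w$ has three large digits $(z,d_1,d_0)$. A rule that reads the two-digit number $(z,d_0)$ can subtract these digits from $\theta/w$ and write $z$ into the vacated lowest position. The next reading is $(d_1,z)$, although the rule did not know $d_1$. The same operation then restores $(z,d_0)$. The leading digit is cancelled forever, and the load error has only two digits.

For general $m$, let $q:=\lceil w^{-1/(m^2+m+1)}\rceil$. Write each integer $0\le\nu<4q^{m^2+m+1}$ as
\[
\nu=r+4\Big(\sum_{j=0}^md_jq^j+q^{m+1}z\Big),
\]
with $0\le r<4$, $0\le d_j<q$ and $0\le z<q^{m^2}$. Arrange the $m^2$ base-$q$ digits of $z$ into vectors $e_1,\ldots,e_m\in\mathbb Z_q^m$, and put $e_0:=-\sum_{i\ge1}e_i$. Label the entries of $e_i$ as $e_{ij}\in\{0,\ldots,q-1\}$, for $j\in\{0,\ldots,m\}\setminus\{i\}$. For $0\le i\le m$, define the \emph{symbol}
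\[
a_i(\nu):=d_iq^i+\sum_{j\ne i}e_{ij}q^j+(4i+r)q^{m+1}.
\]
It lies in $[0,B)$, where $B:=4(m+1)q^{m+1}$. Note that $wB=O(w^{\gamma_m})$.

\begin{lemma}\label{lem:code}
The $m$ symbols $a_j(\nu)$ with $j\ne i$ determine both $i$ and $4a_i(\nu)-\nu$.
\end{lemma}
\begin{proof}
Each symbol reveals its index $j$ and $r$, and then $d_j$ and $e_j$. This identifies the missing index $i$. The vectors sum to zero, so $e_i$ and $z$ are determined. The only unknown digit is $d_i$, and it cancels in $4a_i(\nu)-\nu$.
\end{proof}

Let $x_i(\nu)$ be $w(4a_i(\nu)-\nu)$, clipped to $[-1,1]$. Call $y$ a \emph{probe reading} if $y<-2$, and a \emph{symbol reading} if $0\le\langle y/(4w)\rangle<B$. Given the last $m$ readings, the rule takes the first applicable action below.
\begin{enumerate}
\item If the latest reading is of neither kind, probe.
\item If there is a probe reading, let $y$ be the most recent one and $i$ the number of readings after it. Apply $x_i(\langle(y+3)/w\rangle)$.
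\item If, for some $i$ and $\nu$, the values $\langle y/(4w)\rangle$ are the $m$ symbols preceding $a_i(\nu)$ in cyclic order, apply $x_i(\nu)$.
\item Probe.
\end{enumerate}
Action 3 is well defined by Lemma~\ref{lem:code}.

\begin{theorem}\label{thm:up}
Fix $m$, and let $L\le N_0^2$ be large. Let the populations $N^{(1)},\ldots,N^{(T)}\in[N_0,2N_0]$ in successive intervals be any fixed sequence with $S$ changes. From any initial records, the rule above satisfies
\[
\sum_{n=1}^T\E\,g_{N^{(n)}}(\tau_n)\le CT\Big(\frac{\ln L}{L}\Big)^{\gamma_m}+2(S+1).
\]
In particular, $\Delta_N(f)\le C(\ln L/L)^{\gamma_m}$ for $N_0\le N\le2N_0$.
\end{theorem}
\begin{proof}
Consider a maximal run of accurate intervals with the same $N$. We show that all but at most two of them give symbol readings.

Before the first probe of the run we have $u\ge-1$, so no reading is a probe reading. A reading of neither kind forces a probe in the next interval. Hence this part of the run has at most one exception.

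The first probe has $u=\theta-3<-2.3$, so it gives a probe reading $y$. The integer $\nu=\langle(y+3)/w\rangle$ satisfies $|\theta-w\nu|\le w$. For this $\nu$, no $x_i(\nu)$ is affected by clipping, and applying it gives
\[
u=4wa_i(\nu)+(\theta-w\nu).
\]
An accurate reading is then within $3w/2$ of $4wa_i(\nu)$, so it decodes to $a_i(\nu)$. By induction, Action 2 produces $a_0(\nu),\ldots,a_{m-1}(\nu)$. Action 3 then continues the cycle until the run ends. This proves the claim.

An accurate interval with a symbol reading has $|u|\le5wB$. By \eqref{eq:quad}, its gap is $O((\ln L/L)^{\gamma_m})$. If $U$ intervals are inaccurate, there are at most $U+S+1$ runs. So at most $3U+2(S+1)$ intervals are left to count, each with gap at most one. Finally, $\E U\le T/L$.
\end{proof}

The logarithm pays for decoding every digit exactly. For $m=1$, the rule can instead correct a decoding error in the following interval. The Appendix uses this to prove the next result.

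\begin{theorem}\label{thm:one}
For large $L\le N_0^2$,
\[
cL^{-1/3}\le\inf_f\max_{N_0\le N\le2N_0}\Delta_N(f)\le CL^{-1/3},
\]
where $f$ ranges over all $(L,1)$-rules.
\end{theorem}

\subsection{Updates in every slot}
When $L=1$, the users can write bits on the channel: $\tau=0$ forces an idle slot and $\tau=1$ a busy one. They have no frame clock, so the rule must also create its own frames.

\begin{theorem}\label{thm:upW}
Let $W\le\Nmax$ be large. There is a $(1,W)$-rule with $\Delta_N(f)\le C\min\{1,\Lambda/W\}$ for all $M<N\le\Nmax$.
\end{theorem}
\begin{proof}
We choose a large constant $C_2$, and then a larger one $C_1$. The claim is trivial unless $W\ge C_1\Lambda$. Put $F=\lfloor W/4\rfloor$ and $\ell=\lceil C_2\Lambda\rceil$. An integer $\nu$ with $|\nu|\le W(\ln\Nmax+2)$ can be written with $b=O(\Lambda)$ bits. Let $N(\nu)$ be the integer in $(M,\Nmax]$ whose logarithm is nearest to $\nu/W$.

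\emph{The rule.} A \emph{marker} is a string of $\ell$ slots that alternate between idle and busy. A \emph{frame} starts whenever a marker ends. Counting from the end of the latest marker in the window, the users proceed as follows.
\begin{enumerate}
\item Repeat the state of the preceding slot once.
\item Write each of the $b$ bits of an integer $\nu$ twice.
\item Apply $\tau^{opt}_{N(\nu)}$ for $F$ \emph{payload} slots.
\item Write two busy slots.
\item Write the opposite of the preceding slot until a marker forms.
\end{enumerate}
If the window contains no marker, they perform Step 5. So a frame starts within $W$ slots from any initial window.

A frame is \emph{complete} if no marker forms before Step 5. Its length is then $G=2b+F+\ell+2\le W/2$. The integer $\nu$ is computed from the $G$ slots before the current frame, which remain in the window. If they do not have the form of a complete frame, set $\nu=0$. Otherwise they announce some $\nu'$; put $N'=N(\nu')$ and $u=\ln(N/N')$. Their payload has idle probability $\exp(-\lambda_{N'}e^u)$. Solve this expression for $u$ using the observed idle fraction, and clip to $[-1,1]$ to obtain $y$. Then set
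\[
\nu=\langle W(\ln N'+y)\rangle.
\]
This defines a function of the last $W$ outcomes.

\emph{Failures.} For the analysis, draw all $F$ payload outcomes of each frame in advance. Let $\bar u$ be $u$ clipped to $[-1,1]$. Since $c\le\lambda_{N'}\le C$, the argument for \eqref{eq:hoef} gives
\begin{equation}
\Prob(|y-\bar u|>t\mid\text{past})\le2e^{-cFt^2}.\label{eq:hoef2}
\end{equation}
A premature marker contains at least $\ell-2$ alternating payload slots. At any load, this has probability at most $F2^{4-\ell}$.

Call a frame \emph{good} if it is complete and $|y-\bar u|\le0.1$. Put $T=\lceil2\ln\Nmax\rceil+1$. As $WT=O(e^\Lambda)$, our choice of constants makes each frame good with conditional probability at least $1-1/(WT)$.

\emph{Convergence.} After a good frame, let $u^+=\ln(N/N(\nu))$ be the new error, and put $\eta=|u-y|+1/W$. Then $|\nu/W-\ln N|\le\eta$. Consecutive admissible logarithms differ by at most $\ln(3/2)$. Hence
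\[
|u^+|\le\min\{2\eta,\ \eta+0.21\}.
\]
If $|u|>1$, this gives $|u^+|\le|u|-1/2$. If $|u|\le1$, it gives $|u^+|\le1$. Since always $|u|\le\ln\Nmax$, any $T-1$ consecutive good frames bring the error into $[-1,1]$. One more good frame gives $|u^+|\le2|\bar u-y|+2/W$. By \eqref{eq:hoef2}, the error of a frame therefore satisfies
\[
\E\min\{1,u^2\}=O(1/W),
\]
conditionally on any history preceding the $T$ previous frames.

\emph{The gap.} We have $g_N(\tau^{opt}_{N'})\le C\min\{1,u^2\}$. This is clear if $N'=N$ or $|u|>1$. Otherwise $|u|\ge\max\{1/(2N),1/(2N')\}$, and it follows from Lemma~\ref{lem:gap} at load $\lambda_{N'}e^u$.

So, under the same conditioning, a frame has expected total gap $O(b+\ell+F/W)=O(\Lambda)$ and expected length at least $F/2$. Apply the strong law for bounded martingale differences to the frames in each residue class modulo $T+1$. The long-run gap per slot is $O(\Lambda/W)$ almost surely, and hence in expectation.
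\end{proof}

\section{Comparison with the Ratio Estimator}
Let $M\ge2$, and fix $1\le i_1<i_2\le M$ and $0\le\delta<1$. If $n_i$ slots of an interval contain $i$ transmissions, the algorithm of~\cite{ZLSL} measures
\[
\bar\mu=\frac{n_{i_1}n_{i_2-1}}{n_{i_2}n_{i_1-1}}.
\]
For the public record, the corresponding ratio of probabilities is
\[
\rho(N)=\frac{i_2}{i_1}+\frac{i_2(i_2-i_1)}{i_1(N+1-i_2)}.
\]
The algorithm clips $\bar\mu$ and averages it exponentially with factor $\delta$. It inverts $\rho$ and rounds to get $\hat N$, and then applies $\tau^{opt}_{\hat N}$.

In~\cite{ZLSL} each user counts only its silent slots and knows only $\Nmax$. We give the algorithm the public record, and let it start in and clip to $[\rho(2N_0),\rho(N_0)]$. For $\delta=0$, apart from its treatment of undefined ratios, it is then an $(L,1)$-rule.

\begin{proposition}\label{prop:ratio}
If $L\to\infty$ and $L/N_0^2\to0$, the larger of the long-run gaps of this algorithm at $N=N_0$ and $N=2N_0$ stays bounded away from zero.
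\end{proposition}
\begin{proof}
All loads lie in a compact subset of $(0,\infty)$, so $\bar\mu$ is defined with probability $1-o(1)$. Write $\ln\bar\mu=\sum_ic_i\ln n_i$, where $\sum_ic_i=0$ and not all $c_i$ vanish. By the multinomial central limit theorem, $\sqrt L(\ln\bar\mu-\ln\rho(N))$ is asymptotically centered normal, uniformly over these loads. Its variance is $\sum_ic_i^2/Q_{N,\tau}(i)\ge1$.

The clipping interval contains $\rho(N)$ and has width $O(1/N_0)=o(L^{-1/2})$. Hence, given the past, the clipped value equals each endpoint with probability $1/2+o(1)$.

It follows that the long-run law of $N_0/\hat N$ converges to that of an exponential average $V$ of independent fair choices from $\{1/2,1\}$, whatever $N$ is. The limiting loads for the two populations are $\lambda^*V$ and $2\lambda^*V$. Since $\phi(\lambda^*v)+\phi(2\lambda^*v)\ge c$ for all $v$, Lemma~\ref{lem:gap} completes the proof.
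\end{proof}

\emph{Remark 1:} The simulations in~\cite{ZLSL} use $L\ge20000$ and $N\le40$, so $L>N^2$ there. Our results do not conflict with them. They describe what happens when the population grows and the interval length cannot keep pace.

\section{Conclusion}
Parameter-free tuning of slotted ALOHA does not require intervals of order $N^2$. With $M$, $D$ and $m$ fixed, public feedback, and $N$ known within a factor of two, the optimal gap has exponent exactly $m^2/(m^2+m+1)$ for $L\le N_0^2$. With updates in every slot and only $\Nmax$ known, we found the optimal order of the gap for all large windows $W\le\Nmax$.

We have not determined the logarithmic factor for $m\ge2$, the optimal gap for $L\gg N_0^2$, or the behavior when $D$ grows with $N$.

\appendix
\noindent\emph{Proof of Theorem~\ref{thm:one}.} The lower bound is Theorem~\ref{thm:low}. For the upper bound, use the controls and readings of Section 4.1, and put
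\[
\sigma=L^{-1/2},\quad K=\lceil L^{1/6}\rceil,\quad\alpha=16K,\quad\beta=2\alpha^2.
\]
Then $\sigma\beta=O(L^{-1/6})$. Write $\Theta=\theta/\sigma$, $X=x/\sigma$ and $R=y/\sigma=\Theta+X+\xi$. By \eqref{eq:hoef}, $\E\xi^2=O(1)$. An interval is \emph{quiet} if $|\xi|\le\ln L$, which fails with probability at most $2e^{-c\ln^2L}$. The map
\[
t(e,z):=4Ke+K+z
\]
is a bijection from the integer pairs with $0\le e\le3$ and $-K\le z<3K$ onto $\{0,\ldots,\alpha-1\}$. We first describe a cycle, assuming that all intervals are quiet.

\emph{Probe.} The reading gives $\Theta+\xi=R+3/\sigma\in[0,K^3)$. Expand it as
\[
\Theta+\xi=4\beta z+\beta e+\alpha d+\hat r,
\]
with integers $0\le z\le K$, $0\le e\le3$, $0\le d<\beta/\alpha$, and real $\hat r\in[0,\alpha)$. Put $r:=\Theta-4\beta z-\beta e-\alpha d=\hat r-\xi$. The values $z,e,d,r$ stay fixed until the next probe.

\emph{Type A.} Knowing $z$, $e$ and an estimate $\hat r$ with $|\hat r-r|\le\ln L$, apply
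\[
X=-(4\beta z+\beta e+\hat r)+2\beta+t(e,z).
\]
With $z':=z+\langle r-\hat r+\xi\rangle\in[-K,2K]$, the reading satisfies
\[
\langle R\rangle=2\beta+\alpha d+t(e,z')\in[2\beta,3\beta).
\]
It reveals $d$, $e$ and $z'$.

\emph{Type B.} Knowing $d$, $e$ and $z'$, apply
\[
X=-(4\beta z'+\beta e+\alpha d)+2\alpha\,t(e,z')+K.
\]
The reading is
\[
R=4\beta(z-z')+2\alpha\,t(e,z')+(K+r+\xi),
\]
where $K+r+\xi\in[0,2\alpha)$. So $R\bmod4\beta\in[0,\beta)$. The reading reveals $z-z'$, $e$, $z'$ and a fresh estimate $\hat r=r+\xi$. In particular it reveals $z$ exactly, and a Type A interval can follow.

If interval $n$ of this cycle has Type A or B, then
\begin{equation}
|u_n|\le C\sigma\beta\,(1+|\xi_{n-1}|+|\xi_{n-2}|).\label{eq:un}
\end{equation}
This is $o(1)$ on quiet intervals. So these controls lie in $[-1,1]$, and their readings exceed $-2$.

\emph{The rule.} Given the last record, take the first applicable action below. Clip Type A and B controls to $[-1,1]$.
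\begin{enumerate}
\item If its first $\lceil C_3\ln L\rceil$ slots are idle, probe. Call this a \emph{forced} probe.
\item If $y<-2$, decode it as a probe and apply Type A.
\item If $\langle R\rangle\in[2\beta,3\beta)$, decode it as Type A and apply Type B.
\item If $R\bmod4\beta\in[0,\beta)$, decode it as Type B and apply Type A.
\item Probe.
\end{enumerate}
The idle probability always lies in a fixed compact subset of $(0,1)$. So for suitable constants $C_3$ and $C_4$, each record forces a probe with conditional probability between $L^{-C_4}$ and $L^{-1}$.

Put $T=\lceil L^{C_4+1}\rceil$ and let $n>T$. With probability $1-O(1/L)$, three events hold together:
\begin{itemize}
\item intervals $n-T,\ldots,n$ are all quiet;
\item one of the intervals $n-T,\ldots,n-1$ is a probe;
\item interval $n$ is not a forced probe.
\end{itemize}
After that probe, induction shows that every interval up to $n$ either is a forced probe, which restarts the cycle, or follows the cycle. Hence \eqref{eq:un} holds for interval $n$. By \eqref{eq:quad},
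\[
\E g_N(\tau_n)=O(\sigma^2\beta^2+1/L)=O(L^{-1/3})
\]
for all $n>T$ and every initial record. \hfill$\square$

\end{document}
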